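\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newenvironment{cbox}{\begin{mdframed}[nobreak=true]\begin{construction}}{\end{construction}\end{mdframed}}
\numberwithin{equation}{section}

\DeclareMathOperator*{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\Enc}{\mathrm{Enc}}
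\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ind}{\mathbf 1}

\title{Hardness of Privately Releasing Marginals\\ with Any Nontrivial Constant Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the release of all marginals of a dataset with $d$ binary attributes under differential privacy. In exponential time, $\tilde O(d^{3/2})$ records suffice for any constant error. We show that no polynomial-time algorithm achieves \emph{any constant error below $1/2$}, from any polynomial number of records and whatever the format of its output. The assumption is that planted constraint satisfaction problems are pseudorandom below the spectral threshold. This gives a conditional negative answer to a long-standing question in private data release.

The same construction shows that disjunctions cannot be learned with constant advantage over guessing, by any kind of hypothesis, even when some disjunction errs on an arbitrarily small constant fraction of the examples. It also rules out efficient private approximation of hypergraph cuts within any constant factor and any polynomial additive error, in contrast with graphs.

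The main ingredient is an encryption scheme that is decrypted almost without error by a single disjunction and is secure for an arbitrarily large polynomial number of messages.
\end{abstract}

\tableofcontents
\clearpage

\section{Introduction}\label{sec:intro}

Let $D$ be a dataset of $n$ records in $\{0,1\}^d$. A \emph{marginal} of $D$ is the fraction of records that take prescribed values on a prescribed set of attributes. We consider the task of publishing one summary of $D$ from which each of the $3^d$ marginals can be estimated. The summary must be $(\eps,\delta)$-differentially private \cite{DMNS06} with respect to the replacement of one record.

Statistics of order two are described by a matrix, and efficient private algorithms for them are well developed \cite{HR13,DNT15}. D'Orsi and Novikov \cite{dN25} privatize the leading singular subspace of a matrix with an error governed by its coherence. Under spectral and degree conditions, they turn this subspace into a private instance that preserves the cuts of a graph, or the values of all assignments to a 2-CSP. For cuts such conditions are now known to be unnecessary: Eli\'a\v{s} et al.\ \cite{EKK26} release all cuts of any graph in polynomial time, with a small relative error and a nearly linear additive error.

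It is natural to ask whether efficient private summaries exist beyond order two. Marginals are the standard test case, and they include the cuts of hypergraphs. If running time is ignored, $n=\tilde O(d^{3/2})$ records suffice for any constant error \cite{HR10}. Whether polynomial time and polynomially many records suffice for error $0.01$ has been a prominent open problem \cite{GHRU13,HRS12,TUV12,CTUW14}. We use a permissive definition of the task.

\begin{definition}[Release algorithm]\label{def:release}
A \emph{release algorithm} is a pair $(\cA,\cE)$ of randomized algorithms. The first maps a dataset to a string, called the summary. The second maps a summary and a marginal query to an estimate. The pair has \emph{error} $\alpha$ if, for every dataset and every query, the estimate is within $\alpha$ of the true value with probability at least $2/3$. It is private if $\cA$ is private, and it has running time $t$ if both algorithms do.
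\end{definition}

Answering $1/2$ to every query gives error $1/2$. The classical way to do better is polynomial approximation.

\begin{theorem}[\cite{TUV12}]\label{thm:tuv}
There is a $(1,0)$-differentially private algorithm that releases all marginals on at most $k$ attributes with error $0.01$, using $d^{O(\sqrt k)}$ records and time $d^{O(\sqrt k)}$.
\end{theorem}

The published lower bounds leave the problem open for three reasons. First, the hardness theorem of Ullman and Vadhan \cite{UV11} concerns only summaries that are synthetic datasets. It applies already to two-way marginals, which are easy to release as numbers. Second, the bounds for arbitrary summaries come from traitor tracing \cite{DNRRV09,Ull13,KMUZ16,KMUW18}, and their queries evaluate cryptographic circuits. The simplest of these are constant-depth circuits \cite{Ull13}. Third, the bound for marginals in \cite{GHRU13} applies only to algorithms that access the data through statistical queries, and only when the error tends to zero.

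In this work we show that the trivial error $1/2$ cannot be improved by any constant in polynomial time, assuming the hardness of planted constraint satisfaction problems.

\subsection{Main result}

We use the planted model of Feldman, Perkins and Vempala \cite{FPV18}, over an alphabet of size $8$.

\begin{definition}[Planted clauses]\label{def:planted}
A \emph{literal} is a pair $(v,c)\in[N]\times\Z_8$. It is \emph{true} under $\sigma\in\Z_8^N$ if $\sigma_v=c$. A \emph{uniform clause} is a sequence of $L$ independent uniform literals. For a distribution $\mu$ on $\Z_8^L$, a \emph{$\mu$-planted clause} for $\sigma$ is
\[
\big((v_1,\sigma_{v_1}+\xi_1),\dots,(v_L,\sigma_{v_L}+\xi_L)\big),
\]
where $v_1,\dots,v_L\in[N]$ are uniform, $\xi\sim\mu$, and all of these are independent. We call $\mu$ \emph{$k$-wise uniform} if any $k$ coordinates of $\xi$ are jointly uniform.
\end{definition}

\begin{hypothesis}[Planted CSP hypothesis]\label{hyp:csp}
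Fix $k$, $L$ and a $k$-wise uniform distribution $\mu$ on $\Z_8^L$ with full support. Let $\sigma\in\Z_8^N$ be uniform. Then circuits of size polynomial in $N$ have advantage $o(1)$ in distinguishing $\lfloor N^{k/2}\rfloor$ independent $\mu$-planted clauses for $\sigma$ from as many independent uniform clauses.
\end{hypothesis}

The best known algorithms need about $N^{(k+1)/2}$ clauses. This threshold is proved for statistical algorithms in the Boolean case \cite{FPV18}, and for sum-of-squares refutations over any finite alphabet \cite{KMOW17}. Full support excludes Gaussian elimination. In Appendix~\ref{app:evidence} we check that low-degree tests fail in the exact setting of Hypothesis~\ref{hyp:csp}.

\begin{theorem}[Hardness of releasing marginals]\label{thm:main}
Assume Hypothesis~\ref{hyp:csp}. For all constants $\alpha<1/2$ and $C\ge1$ there is $c_0>0$ such that the following holds for all large $d$ and all $n\le d^C$. No $(C\ln d,\,c_0/n)$-differentially private release algorithm with running time $d^C$ has error $\alpha$ on datasets of $n$ records.
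\end{theorem}

The range $\alpha<1/2$ is optimal. The theorem puts no restriction on the summary or on how it is computed, and it covers every constant $\eps$ and every $\delta=o(1/n)$. The algorithm only has to be accurate on each query separately.

The result is conditional, and the proof needs the exponent $k/2$ in Hypothesis~\ref{hyp:csp} up to a small relative loss. We do not know how to base it on noisy XOR or on one-way functions. The hard marginals involve many attributes, as Theorem~\ref{thm:tuv} requires. The constants are very large and we have not optimized them.

\subsection{Agnostic learning of disjunctions}

Algorithms for marginals are closely tied to agnostic learning of disjunctions \cite{GHRU13,HRS12}, a problem that goes back to Kearns, Schapire and Sellie \cite{KSS94}. For constant excess error the best known running time is $2^{\tilde O(d^{1/3})}$ \cite{DKR25}. In polynomial time, the optimal error can be approximated within a factor of about $d^{1/3}$ \cite{ABS10}.

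It is NP-hard to beat guessing by a constant when the hypothesis must be a disjunction \cite{FGKP09} or a halfspace \cite{FGRW12}. For unrestricted hypotheses, the reductions from random CSPs and local generators \cite{DS16,DV21} give superpolynomial hardness only when the excess error tends to zero. Hardness with a constant gap is known for the richer class of halfspaces \cite{Dan16}. To our knowledge it was open for disjunctions.

\begin{theorem}[Hardness of weak agnostic learning]\label{thm:learning}
Assume Hypothesis~\ref{hyp:csp}, and fix $0<\eta<1/2$. No polynomial-time algorithm solves the following task with probability $2/3$. It is given samples from a distribution on $\{0,1\}^d\times\{0,1\}$ on which some monotone disjunction has error at most $\eta$. It must output a circuit with error at most $1/2-\eta$.
\end{theorem}

Complementing the attributes and the label gives the same statement for conjunctions. It also holds for every class that contains disjunctions, such as decision lists.

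\subsection{Differentially private cuts in hypergraphs}

For a hypergraph and a vertex set $Y$, let $\mathrm{cut}(Y)$ be the number of hyperedges that meet both $Y$ and its complement. Repeated hyperedges are allowed. For graphs on $d$ vertices, the algorithm of \cite{EKK26} achieves a factor $1\pm\gamma$ with additive error $\tilde O(d/(\gamma\eps))$. Nothing comparable is possible for hypergraphs.

\begin{corollary}[Hypergraph cuts]\label{cor:cuts}
Assume Hypothesis~\ref{hyp:csp}, and fix integers $K,C\ge1$. Consider hypergraphs with $d$ vertices and $n$ hyperedges, under $(1,o(1/n))$-differential privacy for the replacement of one hyperedge. No polynomial-time private algorithm outputs a summary from which, for each $Y$, one can compute in polynomial time and with probability $2/3$ a number between
\[
\mathrm{cut}(Y)/K-d^C\qquad\text{and}\qquad K\cdot\mathrm{cut}(Y)+d^C .
\]
\end{corollary}

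\subsection{Organization}

Section~\ref{sec:techniques} explains the ideas and their origins. Section~\ref{sec:future} lists open problems and Section~\ref{sec:prelim} fixes conventions. Section~\ref{sec:formula} constructs a DNF formula, from which Section~\ref{sec:ciphers} builds an encryption scheme. Theorem~\ref{thm:main} is proved in Section~\ref{sec:release}, and the other two results in Section~\ref{sec:applications}. The appendices contain two deferred calculations and evidence for the hypothesis.

\section{Techniques}\label{sec:techniques}

\paragraph{Decryption by a disjunction.}
We want a secret-key encryption scheme in which the key determines a subset $Y$ of a ground set $\Omega$. A ciphertext is a subset $X$, and it decrypts to $1$ if $X$ meets $Y$. Say that the scheme has \emph{exponent} $e$ if it is secure for $|\Omega|^e$ messages.

If decryption never errs, the exponent is at most $1$, because disjunctions can be learned from noiseless examples. Encoding a planted clause as a set of literals, in the spirit of \cite{DS16,DV21}, gives any constant exponent. But its advantage over guessing decays exponentially with the exponent. We need an arbitrarily large exponent together with an arbitrarily small decryption error.

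\paragraph{Multiplying the exponent.}
Suppose that a DNF formula of width $r$ is almost always true under the uniform distribution, and almost always false under a $k$-wise uniform distribution $\mu$. Encrypt $1$ by a uniform clause and $0$ by a $\mu$-planted clause for a secret $\sigma\in\Z_8^N$. Evaluating the formula on the literals decrypts the message, and $N^{k/2}$ messages are secure.

Now take an inner scheme with exponent $e$ and a very small error, and let $N\approx|\Omega|^e$. Encrypt the truth value of every literal once with the inner scheme, and reuse these ciphertexts in all clauses. A conjunction of $r$ intersection tests is one intersection test in $\Omega^r$, by taking the product of the sets. A disjunction of tests corresponds to their union. So the new scheme is again decrypted by a disjunction, and its exponent is about $e\cdot k/(2r)$.

Composition is a standard way to increase the stretch of a local generator \cite{App16}. Here it also enlarges the ground set, so it makes progress only if $k>2r$.

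\paragraph{Passing twice the width.}
The formula is an OR of many copies of a rarely satisfied formula $G$. Suppose a function $h$ takes values in $[-\eta,1]$, equals $1$ on almost all satisfying assignments of $G$, and is orthogonal to polynomials of degree $z$. With probability about $1-\eta$ we draw every copy with density $1-h$, which almost always falsifies the formula. Otherwise we draw every copy with density $1+h/\eta$. The two cases cancel on any single copy, so the mixture is $2z$-wise uniform.

It remains to obtain $z>r$. We take $G$ to be an AND of $r$ disjoint ORs of two rarely true literals. Its $2^r$ terms overlap, and their expected number is dominated by an exponentially small fraction of the satisfying assignments. These assignments hardly affect the probability of $G$. Yet tiny values of $h$ on them can cancel the moments of the typical assignments, up to degree $(1+10^{-4})r$. The gain is small, but it does not depend on the error, so it can be applied repeatedly. Related constructions of $k$-wise independent distributions appear in \cite{LV96,BGP12}.

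\paragraph{From encryption to privacy.}
A record is an encrypted table of bits, with a separate key for each cell. A query opens one cell in each row and asks for the OR of the opened bits. As in \cite{KMUZ16,KMUW18}, we use the fact that the summary is computed before any query is seen. Only the keys of one query need to be revealed in the security argument.

There are two types of records, both with constant rows. The vector of row values is almost always zero for one type and never zero for the other, yet the two distributions agree on any $\tau$ rows. This is the secret-sharing scheme of \cite{BIVW16}. If the answer responds to the type of a record, it must therefore correlate with a parity of more than $\tau$ opened bits.

The unopened cells are hidden, so this correlation persists when the table is uniformly random. For a random table the parities of different queries are almost all orthogonal. A private summary cannot correlate with that many orthogonal functions of one record.

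\section{Future work}\label{sec:future}

The first question is whether Theorems~\ref{thm:main} and~\ref{thm:learning} follow from the hardness of noisy XOR, or from an assumption that does not specify a nearly sharp exponent. The second is quantitative. Our bounds are superpolynomial, while the known algorithms take time $2^{d^{\Omega(1)}}$.

Finally, our proof needs the queries to be unknown when the summary is computed. It says nothing about $k$-way marginals for constant $k$ when time $d^{O(k)}$ is allowed. It would be interesting to know whether $\tilde O(\sqrt d)$ records then suffice for small worst-case error, as they do for $k=2$ \cite{DNT15}.

\section{Preliminaries}\label{sec:prelim}

We identify a record with the set of attributes on which it equals $1$. For $Y\subseteq[d]$, let $q_Y(D)$ be the fraction of records of $D$ that meet $Y$. Then $1-q_Y(D)$ is a marginal. For a bit vector $u$ and a set $T$ of coordinates, write $\chi_T(u)=(-1)^{\sum_{t\in T}u_t}$.

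\paragraph{Computation.}
Algorithms are randomized circuits, and running time means circuit size. Two sequences of distributions indexed by $\lambda$ are \emph{indistinguishable} if, for every constant $C$, the largest advantage of a circuit of size $\lambda^C$ tends to zero. By averaging, a distinguisher may use any polynomial amount of auxiliary data that is independent of its input. Subsets of a ground set are given by their indicator vectors.

\paragraph{Differential privacy.}
An algorithm $\cA$ is $(\eps,\delta)$-differentially private if
\begin{equation}\label{eq:dp}
\E\varphi(\cA(D))\le e^\eps\,\E\varphi(\cA(D'))+\delta
\end{equation}
for all datasets $D,D'$ that differ in one record and all $[0,1]$-valued functions $\varphi$. This is equivalent to the usual definition in terms of events.

\section{A DNF formula that limited independence falsifies}\label{sec:formula}

In this section we prove the following unconditional statement.

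\begin{theorem}\label{thm:formula}
Let $s\ge1$ be an integer, and set $r=10^5s$ and $z=r+12s$. There are an integer $L\le8^r$, a family $\cT$ of $r$-element subsets of $[L]$, and a $2z$-wise uniform distribution $\mu$ on $\Z_8^L$ with full support, such that the formula
\[
F(\xi)=\bigvee_{T\in\cT}\ \bigwedge_{j\in T}\ [\xi_j=0]
\]
satisfies
\[
\Pr_{\xi\text{ uniform}}[F(\xi)=0]\le2^{-s}
\qquad\text{and}\qquad
\Pr_{\xi\sim\mu}[F(\xi)=1]\le3\cdot2^{-s}.
\]
\end{theorem}

The proof has three steps. We first build a function of one variable, then extend it to one copy of the formula $G$, and finally couple many copies.

\subsection{Cancelling the moments of a binomial tail}

Let $\pi$ be the probability mass function of $\Bin(r,1/8)$.

\begin{lemma}\label{lem:g}
There is a function $g:\{0,\dots,r\}\to\mathbb R$ such that
\begin{enumerate}
\item[(i)] $g(m)=1$ for $m\le r/12$, and $|g(m)|\le2^{-s}$ for $m>r/12$;
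\item[(ii)] $\sum_m\pi(m)g(m)P(m)=0$ for every polynomial $P$ of degree at most $14s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=14s$. Consider the integer nodes $m_t=r/8+t$ for $0\le t\le K$, and their Lagrange basis polynomials $P_0,\dots,P_K$. Set $g(m)=1$ for $m\le r/12$, set
\[
g(m_t)=-\frac1{\pi(m_t)}\sum_{m\le r/12}\pi(m)P_t(m),
\]
and set $g=0$ elsewhere. A polynomial of degree at most $K$ satisfies $P=\sum_tP(m_t)P_t$, which gives (ii).

For (i), Hoeffding's inequality gives $\sum_{m\le r/12}\pi(m)\le e^{-2r/24^2}\le e^{-0.0034r}$. For $0\le m\le r$, since $K/r=1.4\cdot10^{-4}$,
\[
|P_t(m)|\le\frac{r^K}{t!\,(K-t)!}\le\frac{(2r)^K}{K!}\le\Big(\frac{2er}K\Big)^K\le e^{0.0015r}.
\]
The standard lower bound on a binomial probability is $\pi(m)\ge e^{-r\,\mathrm{KL}(m/r\,\|\,1/8)}/(r+1)$. The divergence is at most the $\chi^2$-divergence, so $\mathrm{KL}(m_t/r\,\|\,1/8)\le\frac{64}7(K/r)^2\le10^{-4}$. Altogether
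\[
|g(m_t)|\le(r+1)e^{-0.0018r}=(10^5s+1)e^{-180s}\le2^{-s}.\qedhere
\]
\end{proof}

\subsection{One copy}

Let $x\in\{0,1\}^{2r}$ have independent coordinates, each equal to $1$ with probability $1/8$. Group them into $r$ \emph{blocks} of two. A block is \emph{empty} if both its bits are $0$, and \emph{full} if both are $1$. Let $m(x)$ be the number of full blocks.

Let $G$ be the event that no block is empty. It is an OR of $2^r$ conjunctions of $r$ bits each, and $\Pr[G]=(15/64)^r$. Write $\nu$ for the law of $x$ given $G$. Under $\nu$ the blocks are independent and $m(x)\sim\Bin(r,1/15)$.

\begin{lemma}\label{lem:h}
There is a function $h:\{0,1\}^{2r}\to[-2^{-s},1]$ such that
\begin{enumerate}
\item[(i)] $h(x)=1$ whenever $x\in G$ and $m(x)\le r/12$;
\item[(ii)] $\E[h(x)\varphi(x)]=0$ for every function $\varphi$ of at most $z$ coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
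We use the coefficients of the inclusion--exclusion formula for ``fewer than $s$ events occur''. Let $\gamma_0=1$, let $\gamma_j=0$ for $0<j<s$, and let $\gamma_j=(-1)^{j-s+1}\binom{j-1}{s-1}$ for $j\ge s$. Then
\begin{equation}\label{eq:ie}
\sum_{j=0}^u\binom uj\gamma_j=0\qquad\text{for every integer }u\ge s.
\end{equation}
A proof of this identity is recalled in Appendix~\ref{app:deferred}.

Let $J(x)$ be the set of empty blocks of $x$. Let $x'$ be obtained from $x$ by refilling each empty block with an independent sample from the law of a block conditioned to be nonempty. With $g$ from Lemma~\ref{lem:g}, define
\[
h(x)=\gamma_{|J(x)|}\Big(\frac{15}{49}\Big)^{|J(x)|}\,\E\big[g(m(x'))\,\big|\,x\big].
\]

\emph{Range.} On $G$ we have $h(x)=g(m(x))$, which gives (i) and the required range. Off $G$ we use $|g|\le1$ and
\[
\sum_{j\ge1}|\gamma_j|\Big(\frac{15}{49}\Big)^j=\Big(\frac{15/49}{1-15/49}\Big)^s=\Big(\frac{15}{34}\Big)^s\le2^{-s}.
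\]

\emph{Orthogonality.} It suffices to treat a multilinear monomial $\varphi$ of degree at most $z$. Let $U$ be the set of blocks in which $\varphi$ has no variable, and $I$ the set of blocks in which it has two. Then $\varphi(x)=0$ unless $J(x)\subseteq U$.

Fix $J\subseteq U$. The event $J(x)=J$ has probability $(15/64)^r(49/15)^{|J|}$. Given this event, $x'$ has law $\nu$ and $\varphi(x')=\varphi(x)$. Summing over $J$,
\begin{equation}\label{eq:factor}
\E[h\varphi]=\Big(\frac{15}{64}\Big)^r\cdot\Bigg(\sum_{j=0}^{|U|}\binom{|U|}j\gamma_j\Bigg)\cdot\E_{x\sim\nu}\big[g(m(x))\varphi(x)\big].
\end{equation}
If $|U|\ge s$, the middle factor vanishes by \eqref{eq:ie}.

Suppose that $|U|<s$. The degree of $\varphi$ is $r-|U|+|I|\le r+12s$, so $|I|+|U|\le14s$. Draw $x\sim\nu$ and let $S$ be its set of full blocks. Given $S$, each other block has exactly one bit equal to $1$, in an independent uniform position. Hence
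\[
\E[\varphi(x)\mid S]=2^{|S|-r}\cdot\ind[I\subseteq S]\cdot2^{|U\setminus S|}.
\]
The product of the last two factors depends only on $S\cap(I\cup U)$. Given $|S|=m$, the set $S$ is a uniform $m$-subset of the blocks. The probability that it contains $j$ given blocks is a polynomial in $m$ of degree $j$. Therefore
\[
\E[\varphi(x)\mid m(x)=m]=2^mP(m)
\]
for a polynomial $P$ of degree at most $14s$.

Finally, $2^m\,\Pr[\Bin(r,1/15)=m]=(16/15)^r\pi(m)$. So the last factor of \eqref{eq:factor} equals $(16/15)^r\sum_m\pi(m)g(m)P(m)$, which is zero by Lemma~\ref{lem:g}.
\end{proof}

\subsection{Coupling the copies}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Let $W=\lceil s/\Pr[G]\rceil$ and $L=2rW$. Then $L\le2r(s+1)(64/15)^r\le8^r$. Split the bits $\ind[\xi_j=0]$ into $W$ vectors $x^1,\dots,x^W\in\{0,1\}^{2r}$. Let $F(\xi)=1$ if $x^i\in G$ for some $i$. This formula has the required form. For uniform $\xi$ the $x^i$ are independent copies of $x$, so $\Pr[F=0]\le e^{-W\Pr[G]}\le2^{-s}$.

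Let $\theta$ equal $2^s$ with probability $1/(1+2^s)$, and $-1$ otherwise. Then $\E\theta=0$. By Lemma~\ref{lem:h}, the function $1+\theta h$ is nonnegative and has mean $1$ for both values of $\theta$. Let $\mu_0$ be the distribution whose density with respect to the uniform distribution is
\[
\E_\theta\prod_{i=1}^W\big(1+\theta h(x^i)\big)=1+\sum_{A\subseteq[W],\,|A|\ge2}\E\big[\theta^{|A|}\big]\prod_{i\in A}h(x^i).
\]

Let $\varphi$ depend on at most $2z$ coordinates of $\xi$, and let $|A|\ge2$. Some copy $i\in A$ contains at most $z$ of these coordinates. Under the uniform distribution, fix all coordinates outside this copy. Then $\E[\varphi\mid x^i]$ depends on at most $z$ bits of $x^i$, so it is orthogonal to $h(x^i)$. Thus every term of the sum is orthogonal to $\varphi$, and $\mu_0$ is $2z$-wise uniform.

When $\theta=-1$, each copy has density $1-h\le2$. This density vanishes on $G$ unless $m(x)>r/12$. By Hoeffding's inequality, $\nu(m(x)>r/12)\le e^{-2r/60^2}\le e^{-55s}$. A union bound over the copies gives
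\[
\Pr_{\mu_0}[F=1]\le2^{-s}+2W\,\Pr[G]\,e^{-55s}\le2^{-s}+2(s+1)e^{-55s}\le2\cdot2^{-s}.
\]
To obtain $\mu$, draw $\xi\sim\mu_0$ and independently replace each coordinate by a uniform one with probability $2^{-s}/L$. This preserves $2z$-wise uniformity, gives full support, and adds at most $2^{-s}$ to the last probability.
\end{proof}

\section{Encryption with disjunctive decryption}\label{sec:ciphers}

We now use Theorem~\ref{thm:formula} to build the encryption scheme. Section~\ref{sec:release} needs security under many independent keys, so we include this in the definition.

\begin{definition}[Disjunctive cipher]\label{def:cipher}
Let $a,b$ be positive integers. An \emph{$(a,b,\eta)$-cipher} specifies, for each integer $\lambda\ge8$, a ground set $\Omega$ of size $(8\lambda)^a$ and a distribution over keys $\kappa$. Each key determines a set $Y_\kappa\subseteq\Omega$ and two distributions $\Enc_\kappa(0),\Enc_\kappa(1)$ over subsets of $\Omega$. We require the following.
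\begin{enumerate}
\item[(i)] \emph{Correctness.} For each $\beta\in\{0,1\}$, a random key $\kappa$ and $X\sim\Enc_\kappa(\beta)$ satisfy $\ind[X\cap Y_\kappa\ne\emptyset]=\beta$ with probability at least $1-\eta$.
\item[(ii)] \emph{Security.} Given a bit matrix with $\lambda$ rows and $8\lambda^b$ columns, draw an independent key for each row, and encrypt every entry independently under the key of its row. For any two sequences of matrices, the resulting arrays of ciphertexts are indistinguishable.
\end{enumerate}
\end{definition}

By averaging, security also holds for random matrices, even when the distinguisher is given the randomness that produced them.

\begin{theorem}\label{thm:cipher}
Assume Hypothesis~\ref{hyp:csp}. For all integers $\ell,s\ge1$ there is an $(a,b,4\cdot2^{-s})$-cipher with
\[
a=10^{3\ell^2+2\ell}s^\ell\qquad\text{and}\qquad b\ge(1+10^{-4})^\ell\,a .
\]
\end{theorem}

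The proof applies the following construction $\ell$ times.

\begin{cbox}\label{con:step}\mbox{}\\
\textbf{Given:} an inner $(a,b,\eta)$-cipher on $\Omega$, and $r,z,L,\cT,\mu$ from Theorem~\ref{thm:formula} for a parameter $s$. Let $N=\lambda^b$. The new ground set is $\Omega^r$.

\smallskip\noindent\textbf{Key.}
\begin{enumerate}
\item Draw $\sigma\in\Z_8^N$ uniformly.
\item Draw an inner key, with set $Y\subseteq\Omega$. For each literal $(v,c)$, let $X_{v,c}$ be an independent inner encryption of $\ind[\sigma_v=c]$.
\item The key consists of $\sigma$, $Y$ and the sets $X_{v,c}$. Its decryption set is $Y^r$.
\end{enumerate}
\textbf{Encryption of $\beta$.}
\begin{enumerate}
\item Draw a clause $((v_1,c_1),\dots,(v_L,c_L))$. It is uniform if $\beta=1$, and $\mu$-planted for $\sigma$ if $\beta=0$.
\item Return $\bigcup_{T\in\cT}\prod_{j\in T}X_{v_j,c_j}$, with the factors in increasing order of $j$.
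\end{enumerate}
\textbf{Base version.} There is no inner cipher. Take $N=\lambda$, $\Omega=[N]\times\Z_8$, $X_{v,c}=\{(v,c)\}$ and $Y=\{(v,\sigma_v):v\in[N]\}$.
\end{cbox}

\begin{lemma}\label{lem:step}
Under Hypothesis~\ref{hyp:csp}, Construction~\ref{con:step} is an $(ar,\ b(z-2),\ 3\cdot2^{-s}+L\eta)$-cipher. For the base version the same holds with $(a,b,\eta)=(1,1,0)$.
\end{lemma}

\begin{proof}
\emph{Correctness.} The ciphertext meets $Y^r$ if and only if, for some $T\in\cT$, every set $X_{v_j,c_j}$ with $j\in T$ meets $Y$. Put $\xi_j=c_j-\sigma_{v_j}$, and condition on $\sigma$ and the clause. Each $X_{v_j,c_j}$ is then an encryption of $\ind[\xi_j=0]$ under a random inner key. Except with probability $L\eta$ all of them decrypt correctly, and the ciphertext decrypts to $F(\xi)$. In the base version this always happens. The vector $\xi$ is uniform if $\beta=1$ and has law $\mu$ if $\beta=0$, so Theorem~\ref{thm:formula} gives the stated error.

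\emph{Security.} Fix a message matrix with $\lambda$ rows and $8\lambda^{b(z-2)}$ columns. Its array of ciphertexts is computed in polynomial time from the clauses and from the sets $X_{v,c}$ of the $\lambda$ keys. We change its distribution in two steps.

First, replace all sets $X_{v,c}$ by inner encryptions of $0$. Condition on the $\lambda$ assignments and on all clauses. Each of the $\lambda$ inner keys encrypts $8N=8\lambda^b$ fixed bits, and is used nowhere else in the array. So the change is indistinguishable, by the security of the inner cipher. The sets $X_{v,c}$ are now independent of the assignments and the clauses. In the base version this is already so, and we skip the step.

Second, replace all planted clauses by uniform ones. Their number is at most $8\lambda^{b(z-2)+1}\le N^z$, and $\mu$ is $2z$-wise uniform with full support. Take $N^z$ clauses that are either uniform or $\mu$-planted for a single uniform $\sigma$. Assign a different one to each zero entry of the matrix. For row $i$, draw a uniform $\zeta^i\in\Z_8^N$ and replace each literal $(v,c)$ in its assigned clauses by $(v,c+\zeta^i_v)$. Uniform clauses remain independent and uniform. Planted clauses become planted for the assignments $\sigma+\zeta^i$, which are independent and uniform. So this change is indistinguishable by Hypothesis~\ref{hyp:csp}.

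The final distribution does not depend on the message matrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cipher}]
We have $(z-2)/r\ge1+10^{-4}$. For $\ell=1$ use the base version, for which $a=r=10^5s$.

For $\ell>1$ use as inner cipher the one given by induction for $\ell-1$ and $10^6s$. The new error is at most
\[
3\cdot2^{-s}+2^{3\cdot10^5s}\cdot4\cdot2^{-10^6s}\le4\cdot2^{-s}.
\]
The new value of $a$ is $10^5s\cdot10^{3(\ell-1)^2+2(\ell-1)}(10^6s)^{\ell-1}=10^{3\ell^2+2\ell}s^\ell$. The ratio $b/a$ is multiplied by $(z-2)/r$.
\end{proof}

\section{Hardness of differentially private release}\label{sec:release}

We prove a gap version of Theorem~\ref{thm:main}. Say that $(\cA,\cE)$ is \emph{$\eta$-separating} if $\cE$ outputs a bit and, for all $D$ and $Y$,
\[
\Pr[\cE(\cA(D),Y)=1]\ \begin{cases}\ \le1/3&\text{if }q_Y(D)\le\eta,\\ \ \ge2/3&\text{if }q_Y(D)\ge1-\eta.\end{cases}
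\]

\begin{theorem}\label{thm:gap}
Assume Hypothesis~\ref{hyp:csp}. For every $0<\eta<1/2$ and every integer $C\ge1$ there is $c_0>0$ such that the following holds for all large $d$ and all $n\le d^C$. No $(C\ln d,\,c_0/n)$-differentially private pair with running time $d^C$ is $\eta$-separating on datasets of $n$ records.
\end{theorem}

Theorem~\ref{thm:main} follows. Given an algorithm with error $\alpha$, take $\eta<1/2-\alpha$, compare its estimate of $q_Y(D)$ with $1/2$, and increase $C$ to cover the cost of the comparison.

\subsection{The hard instances}

We need a way of sharing a bit so that it is recovered by an OR \cite{BIVW16}. Appendix~\ref{app:deferred} gives a proof, following the dual polynomial of \v{S}palek \cite{Spa08}.

\begin{fact}\label{fact:sharing}
Let $\tau\ge1$ and $\Lambda\ge2$ be integers, and let $R=\Lambda\tau^2$. There are distributions $\rho_0,\rho_1$ on $\{0,1\}^R$ such that $\rho_0(u\ne0)\le7/\Lambda$, $\rho_1(u\ne0)=1$, and $\E_{\rho_0}\chi_T=\E_{\rho_1}\chi_T$ whenever $|T|\le\tau$.
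\end{fact}

\paragraph{Parameters.}
Fix $\ell$ with $(1+10^{-4})^\ell\ge15C$, and let $\Lambda=\lceil350/\eta\rceil$. For an integer $s$, take the cipher of Theorem~\ref{thm:cipher}, so that $b\ge15Ca$. Set $\tau=14Ca$ and $R=\Lambda\tau^2$. Since $R$ is a polynomial in $s$, we can fix $s$ with $4R\,2^{-s}\le\eta/50$. Let $c_0=2^{-R-4}$. All these constants depend only on $\eta$ and $C$.

Given $d$, let $\lambda$ be the largest integer with $(8\lambda)^{a+1}\le d$, and let $M=\lfloor\lambda/R\rfloor$. For large $d$ we have $d\le\lambda^{3a}$. The attributes are the elements of $[R]\times[M]\times\Omega$, padded to $d$ with attributes that are always $0$.

\begin{cbox}\label{con:instance}\mbox{}
\begin{enumerate}
\item \textbf{Keys.} Draw independent keys $\kappa=(\kappa_{t,j})$ for $(t,j)\in[R]\times[M]$.
\item \textbf{Records.} A table $U\in\{0,1\}^{R\times M}$ is encoded by the record $\bigcup_{t,j}\{(t,j)\}\times X_{t,j}$, with fresh ciphertexts $X_{t,j}\sim\Enc_{\kappa_{t,j}}(U_{t,j})$.
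\item \textbf{Types.} For $u\in\{0,1\}^R$, let $\bar u$ be the table with entries $\bar u_{t,j}=u_t$. A record of \emph{type} $\beta$ encodes $\bar u$ for a fresh $u\sim\rho_\beta$.
\item \textbf{Queries.} For $w\in[M]^R$, let $Y_w=\bigcup_t\{(t,w_t)\}\times Y_{\kappa_{t,w_t}}$. The cells $(t,w_t)$ are \emph{opened} by $w$, and we write $U(w)=(U_{t,w_t})_{t\in[R]}$.
\end{enumerate}
\end{cbox}

Suppose that a pair as in Theorem~\ref{thm:gap} exists for infinitely many $d$, and write $\eps=C\ln d$ and $\delta=c_0/n$. Limits are taken along these values of $d$. Throughout, $w$ is uniform and independent of $\kappa$.

The following quantities are functions of $(\kappa,w)$. Let $p_i$ be the probability that $\cE(\cA(D),Y_w)=1$ when the first $i$ records have type $1$ and the others have type $0$. Let $f_i(U)$ be the same probability when the first $i-1$ records have type $1$, record $i$ encodes $U$, and the others have type $0$. For $T\subseteq[R]$, and for a uniform vector $u$ and a uniform table $U$, put
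\[
A_{i,T}=\E_u\big[f_i(\bar u)\chi_T(u)\big],\qquad B_{i,T}=\E_U\big[f_i(U)\chi_T(U(w))\big].
\]
We have $f_i(\bar u)=\sum_TA_{i,T}\chi_T(u)$ and $p_i-p_{i-1}=\E_{\rho_1}f_i(\bar u)-\E_{\rho_0}f_i(\bar u)$. By Fact~\ref{fact:sharing},
\begin{equation}\label{eq:telescope}
p_n-p_0\le2\sum_{i=1}^n\ \sum_{|T|>\tau}|A_{i,T}|.
\end{equation}

\subsection{Accuracy, privacy and security}

Accuracy makes the left side of \eqref{eq:telescope} large. Privacy makes $B_{i,T}$ small, and security makes $A_{i,T}$ close to $B_{i,T}$.

\begin{lemma}\label{lem:accuracy}
$\E_{\kappa,w}[p_n-p_0]\ge1/4$.
\end{lemma}

\begin{proof}
Consider a record of type $\beta$. The OR of its vector $u$ differs from $\beta$ with probability at most $7/\Lambda\le\eta/50$. Some opened cell decrypts incorrectly with probability at most $4R\,2^{-s}\le\eta/50$. Outside these events, the record meets $Y_w$ if and only if $\beta=1$.

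If all records have type $\beta$, Markov's inequality therefore gives $\Pr[|q_{Y_w}(D)-\beta|>\eta]\le1/25$. Hence $\E p_0\le1/3+1/25$ and $\E p_n\ge2/3-1/25$.
\end{proof}

\begin{lemma}\label{lem:privacy}
For all $\kappa$, $i$ and $T$, we have $\E_w|B_{i,T}|\le e^\eps M^{-|T|/2}+\delta$.
\end{lemma}

\begin{proof}
Fix $\kappa$, and let $\iota_w\in\{\pm1\}$ be the sign of $B_{i,T}$ at $w$. Draw a uniform table $U$ and a dataset $D$ as in the definition of $f_i(U)$. Their joint law does not depend on $w$. For a summary $S$ define
\[
Z(S,U)=\E_w\Big[\iota_w\cdot\Pr[\cE(S,Y_w)=1]\cdot\chi_T(U(w))\Big]\in[-1,1].
\]
Then $\E_w|B_{i,T}|=\E Z(\cA(D),U)$. Let $D'$ be $D$ with record $i$ replaced by the empty record. Applying \eqref{eq:dp} for each value of $(U,D)$ gives
\[
\E_w|B_{i,T}|\le e^\eps\,\E|Z(\cA(D'),U)|+\delta.
\]
The summary $\cA(D')$ is independent of $U$. Moreover, $\E_U[\chi_T(U(w))\chi_T(U(w'))]$ equals $1$ if $w$ and $w'$ agree on $T$, and $0$ otherwise. Expanding the square gives $\E_UZ(S,U)^2\le M^{-|T|}$ for every fixed $S$. The Cauchy--Schwarz inequality finishes the proof.
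\end{proof}

The cipher only guarantees advantage $o(1)$, while we need precision well below $1/n$. We bridge this gap by repeating the experiment under the same keys.

\begin{lemma}\label{lem:security}
With probability $1-o(1)$ over $(\kappa,w)$, we have $|A_{i,T}-B_{i,T}|\le4/(n\lambda)$ for all $i$ and $T$.
\end{lemma}

\begin{proof}
Let $Q=n^2\lambda^3$, and consider the following test for a random $(\kappa,w)$. For each $i$, generate $Q$ independent datasets as in the definition of $A_{i,T}$, and $Q$ as in the definition of $B_{i,T}$. On each dataset compute $\cE(\cA(D),Y_w)$, and multiply it by $\chi_T$ of the opened entries of the table of record $i$. Averaging gives estimates $\hat A_{i,T}$ and $\hat B_{i,T}$ for all $T$. The test accepts if $|\hat A_{i,T}-\hat B_{i,T}|>2/(n\lambda)$ for some $i$ and $T$.

Given $(\kappa,w)$ the runs are independent. By Hoeffding's inequality, all estimates are within $1/(n\lambda)$ of their conditional means, except with probability $4n2^Re^{-\lambda/2}=o(1)$. It therefore suffices to show that the test accepts with probability $o(1)$.

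Modify the test so that every unopened cell of every record encrypts $0$. The law of record $i$ then depends on its table only through the opened entries. These are uniform in both kinds of runs. So $\hat A_{i,T}$ and $\hat B_{i,T}$ have the same conditional mean, and the modified test accepts with probability $o(1)$.

The two tests differ only in the messages encrypted under the unopened keys. There are fewer than $\lambda$ such keys, and each encrypts
\[
2n^2Q=2n^4\lambda^3\le2\lambda^{12Ca+3}\le8\lambda^b
\]
bits. Fix $w$, all tables, the opened keys and the ciphertexts of the opened cells. This determines $Y_w$, and the test becomes a circuit of size polynomial in $\lambda$ applied to the remaining ciphertexts. By the security of the cipher, the two acceptance probabilities differ by $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take expectations in \eqref{eq:telescope} on the event of Lemma~\ref{lem:security}, and use $p_n-p_0\le1$ outside it. With Lemmas~\ref{lem:accuracy} and~\ref{lem:privacy} this gives
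\[
\frac14\le2^{R+1}n\Big(e^\eps M^{-\tau/2}+\delta+\frac4{n\lambda}\Big)+o(1).
\]
We have $ne^\eps\le d^{2C}\le\lambda^{6Ca}$ and $M^{-\tau/2}=O(\lambda^{-7Ca})$. Also $2^{R+1}n\delta=1/8$. So the right side is $1/8+o(1)$, a contradiction.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Agnostic learning}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
Suppose a learner runs in time $d^C$ for an integer $C\ge1$. By Theorem~\ref{thm:cipher} there is an $(a,b,\eta/10)$-cipher with $b\ge2Ca$. Let $d=(8\lambda)^a\le\lambda^{2a}$.

For a key $\kappa$, consider examples $(X,\beta)$ where $\beta$ is a uniform bit and $X\sim\Enc_\kappa(\beta)$. By Markov's inequality, with probability at least $9/10$ over $\kappa$, the disjunction of the attributes in $Y_\kappa$ has error at most $\eta$.

Run the learner on $d^C$ examples, and test its hypothesis on $\lambda$ fresh ones. Accept if the test error is at most $1/2-\eta/2$. By Hoeffding's inequality, this happens with probability at least $\frac9{10}\cdot\frac23-o(1)$.

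If every $X$ instead encrypts $0$, the test labels are independent of the predictions, and we accept with probability $o(1)$. The procedure uses one key and $d^C+\lambda\le8\lambda^b$ ciphertexts. This contradicts the security of the cipher.
\end{proof}

\subsection{Hypergraph cuts}

\begin{proof}[Proof of Corollary~\ref{cor:cuts}]
Take a dataset $D$ with $d-1$ attributes and $n=d^{C+1}$ records. Turn each record into a hyperedge on $[d]$ by adding the vertex $d$. Then $\mathrm{cut}(Y)=n\,q_Y(D)$ for every $Y\subseteq[d-1]$. Replacing a record replaces one hyperedge.

Let $\eta=1/(4K^2)$. If $q_Y(D)\le\eta$, a valid estimate is at most $n/(4K)+n/d$. If $q_Y(D)\ge1-\eta$, it is at least $3n/(4K)-n/d$. For $d>4K$, comparing the estimate with $n/(2K)$ gives an efficient private $\eta$-separating pair. This contradicts Theorem~\ref{thm:gap}.
\end{proof}

\appendix

\section{Deferred proofs}\label{app:deferred}

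\begin{proof}[Proof of \eqref{eq:ie}]
For $u=s$ the sum is $1-1=0$. For $u\ge s$, Pascal's rule shows that passing from $u$ to $u+1$ changes the sum by
\[
\sum_{j\ge s}\binom u{j-1}\gamma_j=-\binom u{s-1}\sum_{j\ge s}(-1)^{j-s}\binom{u-s+1}{j-s}=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:sharing}]
Consider the $\tau+2$ nodes $0$, $1$ and $\Lambda i^2$ for $1\le i\le\tau$. Give a node $y$ the weight $\omega(y)=\prod_{y'\ne y}(y-y')^{-1}$, where $y'$ ranges over the other nodes. These are the weights of a divided difference, so $\sum_y\omega(y)P(y)=0$ for every polynomial $P$ of degree at most $\tau$. In particular, the positive and negative parts of $\omega$ have equal mass.

Normalize the two parts to probability distributions. Their first $\tau$ moments agree. To sample from $\rho_0$, draw $y$ from the part that contains the node $0$, and output a uniform vector of Hamming weight $y$. Define $\rho_1$ in the same way from the other part, so that $\rho_1(u\ne0)=1$. The average of $\chi_T$ over the vectors of weight $y$ is a polynomial in $y$ of degree at most $|T|$. So the two distributions agree on $\chi_T$ when $|T|\le\tau$.

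Consecutive nodes have weights of opposite signs, so the node $1$ does not contribute to $\rho_0$. Using $\prod_{j\in[\tau]\setminus\{i\}}|i^2-j^2|=(\tau-i)!\,(\tau+i)!/(2i^2)$, we get
\[
\frac{|\omega(\Lambda i^2)|}{|\omega(0)|}=\frac{2\,(\tau!)^2}{(\Lambda i^2-1)\,(\tau-i)!\,(\tau+i)!}\le\frac4{\Lambda i^2}.
\]
Summing over $i$ gives $\rho_0(u\ne0)\le7/\Lambda$.
\end{proof}

\section{Low-degree evidence for the hypothesis}\label{app:evidence}

The following standard calculation uses the samplewise notion of degree from \cite{BBH21}. It is not needed for the proofs above.

\begin{fact}
In the setting of Hypothesis~\ref{hyp:csp}, let $f$ be a sum of functions that each depend on at most $t=o(N^{1/(k+1)})$ clauses. Then the means of $f$ on planted and on uniform clauses differ by $o(1)$ times its standard deviation on uniform clauses.
\end{fact}

\begin{proof}
Let $1+g_\sigma$ be the density of a planted clause with respect to a uniform clause. Let $\hat\mu(y)$, for $y\in\Z_8^L$, be the Fourier coefficients of the density of $\mu$. They vanish when $y$ has between $1$ and $k$ nonzero coordinates. For independent uniform $\sigma,\sigma'$ and a primitive eighth root of unity $\zeta$,
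\[
\langle g_\sigma,g_{\sigma'}\rangle=\sum_{y\ne0}|\hat\mu(y)|^2\prod_{j=1}^L\theta_{y_j},
\qquad\text{where }\ \theta_c=\frac1N\sum_{v}\zeta^{c(\sigma'_v-\sigma_v)}.
\]
Thus $|\langle g_\sigma,g_{\sigma'}\rangle|\le8^L\Theta^{k+1}$, where $\Theta=\max_{c\ne0}|\theta_c|$. By Hoeffding's inequality, $\E\Theta^p\le(O(p)/N)^{p/2}$ for $p\ge1$.

Let $m\le N^{k/2}$ be the number of clauses. Project the likelihood ratio minus $1$ onto the span of the functions of at most $t$ clauses. The squared norm of the projection is
\[
\sum_{j=1}^t\binom mj\,\E\langle g_\sigma,g_{\sigma'}\rangle^j\le\sum_{j=1}^t\Big(O\big(t^{(k+1)/2}N^{-1/2}\big)\Big)^j=o(1).
\]
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
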